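# On the Error Exponents of Bayesian Adaptive Testing under the Rasch Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This study establishes limits on how fast Bayesian adaptive tests can reduce the probability of missing an ability by more than a fixed tolerance $\varepsilon$. We assume the Rasch model, an ability interval of finite length $W>2\varepsilon$, a bounded item bank containing every difficulty in that interval, and a positive log-concave prior. The results cover every method whose items approach the current maximum likelihood estimate uniformly over response patterns. This class includes the maximum information method and the one-step Bayes-risk method of Yang, Wei, and Chen under squared or absolute loss. The benchmark is the exponent $\log\cosh(\varepsilon/2)$, which a simple staircase guarantees. We prove that methods in the class reach it, with the best final estimator, if and only if $\varepsilon\le\log3$. Above this threshold the loss has exact order $e^{-\pi/\omega}$, where $\omega^2=\tanh^2(\varepsilon/2)-1/4$. Their exponent never exceeds $W\log2/(W-2\varepsilon)$, although the benchmark is unbounded in $\varepsilon$. With the posterior mean, median, or mode as the estimator, they miss the benchmark at every tolerance, by $\varepsilon^6/1152+O(\varepsilon^8)$ for small $\varepsilon$.

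## 1 Introduction

Computerized adaptive testing (CAT) uses an item response model to match questions to a test-taker. Under the Rasch model, the maximum information method assigns an item whose difficulty equals the current ability estimate (Lord, 1980). This method is consistent and asymptotically efficient (Chang & Ying, 2009). Bayesian methods use the posterior distribution in place of the point estimate. Yang, Wei, and Chen (2024) proposed choosing each item to minimize the Bayes risk one step ahead. They also studied the consistency of the posterior mean, median, and mode under adaptive selection.

Consistency says that the probability of an error larger than $\varepsilon$ tends to zero. A guarantee that such errors are very rare requires the rate of decay. The probability falls exponentially in the number of items, so its exponent governs the test length needed for a stringent guarantee. Since the usual methods have the smallest possible asymptotic variance, one might expect them to have the best exponent too.

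This study shows where that expectation fails. We consider *tracking* methods, whose items approach the current maximum likelihood estimate. The ability ranges over an interval of length $W>2\varepsilon$, the bank is a bounded interval containing it, and the prior is positive and log-concave. Our benchmark is $\log\cosh(\varepsilon/2)$, the Chernoff exponent for separating two abilities $2\varepsilon$ apart with items placed midway between them.

Theorem 1 shows that a tracking method reaches the benchmark with some estimator exactly when $\varepsilon\le\log3$. It also determines the loss above this threshold, up to factors depending on the ability range and the bank. Theorem 2 shows that the exponent levels off at $\log2$ per item when $\varepsilon$ and $W/\varepsilon$ are large. Tracking then costs an arbitrarily large factor in test length. Theorem 3 shows that the posterior mean, median, and mode fall short at every tolerance.

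The threshold has a simple origin. An unusual run of responses can hold the items at a distance $v(t)$ from the final estimate, where $t$ is the fraction of the test completed. To second order, this costs $\frac18\int t^2v'(t)^2dt$ in the exponent. It also wastes discriminating power worth $\frac18\tanh^2(\varepsilon/2)\int v(t)^2dt$. By Hardy's inequality, the waste can exceed the cost exactly when $\tanh^2(\varepsilon/2)>1/4$, that is, when $\varepsilon>\log3$. The proofs show that large excursions do not move this threshold.

### 1.1 Literature Review

Bayesian item selection goes back to Owen (1975) and van der Linden (1998). Kujala (2016) proved asymptotic optimality of myopic information-based designs in terms of the posterior covariance. Chang and Ying (2008) examined the lasting influence of early responses in CAT. These studies do not give error exponents.

The closest work is that of Kim, Ahn, and Min (2025). They proved that tracking Fisher information is optimal for a fixed budget in the small-tolerance regime, for a general class of response curves. Under the Rasch model, this identifies the leading term $\varepsilon^2/8$ of the exponent. Our results concern fixed tolerances, where that optimality can fail, and they also locate the first term at which it fails for small tolerances. Work on noisy binary search (Burnashev & Zigangirov, 1974; Gretta & Price, 2024) designs algorithms for a related problem, whereas we bound the methods already used in CAT.

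Several of our tools are borrowed. The fixed-tolerance criterion is Bahadur's (1960), and the estimator in Lemma 3 follows an idea of Huber (1968). Lemma 2 is a follow-the-leader argument as in Hazan, Agarwal, and Kale (2007). Lemma 4 uses the controlled change of measure of large deviation theory (Dupuis & Ellis, 1997). A factor of four like Hardy's appears in worst-case bounds for least squares (Hassibi & Kailath, 2001), and the scale $e^{-\pi/\omega}$ is familiar from inverse-square potentials (Kaplan et al., 2009).

Section 2 describes the model and the methods. Section 3 defines the error exponents, Section 4 gives the results, and Section 5 concludes. Three longer proofs are in the Appendix.

## 2 Model and existing adaptive methods

### 2.1 Model Setup

The ability $\theta$ lies in $\Theta=[L,U]$, and $W=U-L$. An item of difficulty $b$ is answered correctly with probability $G(\theta-b)$, where $G(u)=1/(1+e^{-u})$. Put
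$$A(u)=\log\cosh(u/2),\qquad A'=G-\tfrac12,\qquad g=A''=G(1-G).$$

An item selection method chooses $b_j$ from a bank $\mathcal B$ as a function of the earlier responses $x_1,\dots,x_{j-1}\in\{0,1\}$. Difficulties may be repeated. With $s_j=x_j-\frac12$, define
$$\lambda_j(\theta)=s_j(\theta-b_j)-A(\theta-b_j),\qquad \ell_j=\sum_{i\le j}\lambda_i .$$
A response pattern $x$ of length $J$ then has probability
$$P_\theta(x)=2^{-J}e^{\ell_J(\theta)}.\tag{1}$$
Let $m_j$ maximize $\ell_j$ over $\Theta$, with $m_0\in\Theta$ arbitrary.

### 2.2 Maximum information and Bayesian item selection criteria

The maximum information method sets $b_j=m_{j-1}$, or uses the posterior mean, median, or mode in place of $m_{j-1}$. The posterior-weighted information method maximizes the posterior expectation of $g(\theta-b)$. The method of Yang et al. (2024) minimizes the expected posterior loss after one more response. We consider it under the two losses they discuss, squared and absolute error.

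**Definition.** A method is *tracking* if $\delta_j=\max_x|b_j-m_{j-1}|$ tends to zero, where the maximum is over all response patterns.

Lemma 1 below shows that all of these methods are tracking.

## 3 A decision-theoretical formulation of the Tolerance Problem

Fix a method, a prior $\Pi$, and a tolerance $\varepsilon$. The Bayes and worst-case error probabilities of an estimator $T=T_J(x)$ are
$$r_J(T)=\int P_\theta(|T-\theta|>\varepsilon)\,d\Pi(\theta),\qquad \bar r_J(T)=\sup_{\theta\in\Theta}P_\theta(|T-\theta|>\varepsilon).$$
An *exponent* of a sequence $r_J$ is any limit point of $-J^{-1}\log r_J$. We use two kinds.

- $E(\varepsilon)$ denotes an exponent of $\inf_Tr_J(T)$ or of $\inf_T\bar r_J(T)$. It measures the selection method combined with the best estimator.
- $F(\varepsilon)$ denotes an exponent of $r_J(T)$ or $\bar r_J(T)$ when $T$ is the posterior mean, median, mode, or $m_J$.

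Every statement about $E$ or $F$ holds for all of these choices and all limit points.

## 4 Error Exponents of Bayesian Estimators under Adaptive Testing

The difficulties are functions of the responses, so conditioning on them changes the law of the responses. We therefore work directly with (1), under the following assumptions.

**Assumption 1.** The bank $\mathcal B$ is a compact interval of length $V$ containing $\Theta$, and $0<\varepsilon<W/2$.

**Assumption 2.** The prior has a continuous, strictly positive, log-concave density $f_0$ on $\Theta$.

Both are in force throughout. We use this notation.

- $\gamma=g(V)$. Thus $-\ell_j''\ge\gamma j$ on $\Theta$, and all response probabilities lie in $[\gamma,1-\gamma]$.
- $\tau=\tanh(\varepsilon/2)$ and $\chi=\varepsilon/4-A'(\varepsilon)>0$. When $\varepsilon>\log3$, $\omega=\sqrt{\tau^2-1/4}$.
- $D(u)=-\frac12\log\big(1-\tau^2\tanh^2(u/2)\big)$.
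- $H_a(u)=aA(u)-A(au)$, which is nonnegative for $0<a<1$.
- $k(u,d)=A(u+d)-A(u)-dA'(u)$.
- $h(y)=(\frac12+y)\log(1+2y)+(\frac12-y)\log(1-2y)=2y^2+O(y^4)$.

Positive constants $c,C$ depend only on $W$ and $V$. Terms $o(\cdot)$ refer to growing test length, with the method and $\varepsilon$ fixed. They are uniform over response patterns and abilities.

The addition formula for $\cosh$ gives
$$\tfrac12[A(u+\varepsilon)+A(u-\varepsilon)]-A(u)=A(\varepsilon)-D(u).\tag{2}$$
The left side is the even part of $u\mapsto k(u,\pm\varepsilon)$. Expanding the odd part gives
$$k(u,\pm\varepsilon)=A(\varepsilon)-D(u)\mp\chi u+O(|u|^3).\tag{3}$$
Strong concavity and the optimality of $m_j$ give
$$\ell_j'(\theta)(m_j-\theta)\ge\gamma j(m_j-\theta)^2\qquad(\theta\in\Theta).\tag{4}$$

We first record that the benchmark $A(\varepsilon)$ can be reached by a method that is not required to track. This follows directly from the regret bound of Zinkevich (2003) and is included only for comparison.

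**Proposition 1.** *Let $b_1\in\Theta$, and let $b_{j+1}$ be the projection of $b_j+s_j/\sqrt j$ onto $\Theta$. The average difficulty $\bar b$ satisfies $\bar r_J(\bar b)\le\exp\{-JA(\varepsilon)+C\sqrt J\}$.*

*Proof.* Projection does not increase the distance to $\theta$, so
$$s_j(\theta-b_j)\le\tfrac{\sqrt j}2\big[(\theta-b_j)^2-(\theta-b_{j+1})^2\big]+\tfrac1{8\sqrt j}.$$
These terms sum to at most $C\sqrt J$. By (1) and the convexity of $A$, we get $P_\theta(x)\le2^{-J}\exp\{C\sqrt J-JA(\theta-\bar b)\}$. Sum over the patterns with $|\bar b-\theta|>\varepsilon$. ∎

The next two lemmas identify tracking methods and their main property.

**Lemma 1.** *The posterior mean, median, and mode differ from $m_j$ by $O(j^{-1/2})$, uniformly over response patterns. Every method in Section 2.2 is tracking, however ties are broken.*

*Proof.* See Appendix A.1. ∎

**Lemma 2.** *We have $|m_j-m_{j-1}|\le1/(\gamma j)$. For a tracking method, $\max_{j\le J}|\ell_j(m_j)|=o(J)$.*

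*Proof.* Apply (4) at $\theta=m_{j-1}$. Since $\ell_{j-1}'(m_{j-1})(m_j-m_{j-1})\le0$ and $|\lambda_j'|\le1$, the first claim follows. The optimality of $m_j$ and $m_{j-1}$ gives
$$\lambda_j(m_{j-1})\le\ell_j(m_j)-\ell_{j-1}(m_{j-1})\le\lambda_j(m_j).$$
As $\lambda_j(b_j)=0$, both bounds have absolute value at most $\delta_j+1/(\gamma j)$. Sum over $j$. ∎

Under a tracking method, then, every pattern has maximized likelihood $2^{-J}e^{o(J)}$, however unusual the pattern is.

The best estimator can be studied through pairs of abilities. For $\mu\in[L+\varepsilon,U-\varepsilon]$, let
$$Z_J(\mu)=\sum_x\min\{P_{\mu-\varepsilon}(x),P_{\mu+\varepsilon}(x)\},\qquad Z_J=\sup_\mu Z_J(\mu).$$

**Lemma 3.** *For any method and all large $J$,*
$$\frac{\min f_0}{eJ}\,Z_J\le\inf_Tr_J(T)\le\inf_T\bar r_J(T)\le2Z_J .$$

*Proof.* By strict concavity, some set $I=\{\theta\in\Theta:\ell_J(\theta)\ge\text{constant}\}$ is an interval of length $2\varepsilon$. Let $T$ be its midpoint. If $\theta\notin I$, then one of $\theta\pm2\varepsilon$ lies between $\theta$ and the far endpoint of $I$. That point has likelihood at least that of $\theta$. Hence $\bar r_J(T)\le2Z_J$.

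Conversely, enlarge $[\mu-\varepsilon,\mu+\varepsilon]$ within $\Theta$ by a total length $1/J$. Since $\ell_J$ is concave and $J$-Lipschitz, $P_\theta(x)\ge e^{-1}\min_\pm P_{\mu\pm\varepsilon}(x)$ on the enlarged interval. For each $x$, any estimate errs by more than $\varepsilon$ on a part of this interval of length at least $1/J$. Integrate and sum over $x$. ∎

Lower bounds on the error come from counting the patterns that steer the test along a prescribed path.

**Lemma 4.** *Consider a tracking method, and let $\mu=(L+U)/2$. Let $v$ be Lipschitz on $[0,1]$, with $v(1)=0$, $|v|\le W/2$, and $t|v'(t)|\le2\gamma$ almost everywhere. There are sets $\mathcal X_J\subset\{0,1\}^J$ with*
$$|\mathcal X_J|\ge2^J\exp\Big\{-J\int_0^1h(tv'(t)/4)\,dt-o(J)\Big\}$$
*such that, uniformly for $x\in\mathcal X_J$ and $|d|\le W/2$, we have $m_J\to\mu$ and*
$$P_{\mu+d}(x)=2^{-J}\exp\Big\{-J\int_0^1k(v(t),d)\,dt+o(J)\Big\}.$$

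*Proof.* See Appendix A.2. ∎

Upper bounds on the error come from an exponential martingale. Given $\mu$, write $u_j=\mu-b_j$ and $R_j=\ell_j(m_j)-\ell_j(\mu)\ge0$.

**Lemma 5.** *Consider a tracking method. For each $J$, let $a_1\le\dots\le a_J$ be constants in $(0,1)$. Suppose that, uniformly in $\mu$ and $x$,*
$$\sum_{j\le J}[H_{a_j}(u_j)-D(u_j)]+\sum_{j<J}(a_{j+1}-a_j)R_j\ge-\Delta J-o(J).\tag{5}$$
*Then $E(\varepsilon)\ge A(\varepsilon)-\Delta$.*

*Proof.* Bound the minimum in $Z_J(\mu)$ by the geometric mean. By (1) and (2),
$$Z_J(\mu)\le e^{-JA(\varepsilon)}\,\mathbb E_\mu\exp\sum_jD(u_j).$$
Summing over $s_j=\pm\frac12$ shows that $\mathbb E_\mu[e^{-(1-a)\lambda_j(\mu)}\mid\text{past}]=e^{-H_a(u_j)}$. Therefore
$$M=\exp\sum_j[H_{a_j}(u_j)-(1-a_j)\lambda_j(\mu)]$$
has expectation one. Summation by parts and Lemma 2 give
$$-\sum_j(1-a_j)\lambda_j(\mu)=(1-a_J)R_J+\sum_{j<J}(a_{j+1}-a_j)R_j+o(J).$$
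Since $R_J\ge0$, condition (5) implies $\sum_jD(u_j)\le\log M+\Delta J+o(J)$. Take expectations and apply Lemma 3. ∎

We can now locate the threshold.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and the method is tracking.*

1. *If $\varepsilon\le\log3$, then $E(\varepsilon)=\log\cosh(\varepsilon/2)$.*
2. *If $\varepsilon>\log3$, then*
$$c\,e^{-\pi/\omega}\le\log\cosh(\varepsilon/2)-E(\varepsilon)\le C\,e^{-\pi/\omega},$$
*where $c,C>0$ depend only on $W$ and $V$.*

*Proof.* Let $v$ satisfy the conditions of Lemma 4. Lemmas 3 and 4, together with (3) and $D(u)\ge\tau^2u^2/8-Cu^4$, give
$$E(\varepsilon)\le A(\varepsilon)+\frac18\int_0^1(t^2v'^2-\tau^2v^2)\,dt+\chi\Big|\int_0^1v\,dt\Big|+C\int_0^1(|v|^3+|tv'|^4)\,dt.\tag{6}$$
Taking $v=0$ shows that $E(\varepsilon)\le A(\varepsilon)$ for every $\varepsilon$.

*Part 1.* Put $\xi=\operatorname{sech}(u/2)$. Then
$$H_{1/2}(u)=-\tfrac12\log\tfrac{1+\xi}2,\qquad D(u)=-\tfrac12\log\big(1-\tau^2(1-\xi^2)\big).$$
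At $\tau=\frac12$, which corresponds to $\varepsilon=\log3$, these formulas give
$$H_{1/2}(u)-D(u)=\frac12\log\Big(1+\frac{(1-\xi)^2}{2(1+\xi)}\Big)\ge0.\tag{7}$$
Since $D$ increases with $\tau$, we have $H_{1/2}\ge D$ whenever $\varepsilon\le\log3$. Apply Lemma 5 with $a_j=\frac12$ and $\Delta=0$.

*Part 2, left inequality.* We construct a path for (6). Let $S=\pi/\omega+K$, with $K\ge1$ to be chosen. On $[0,S]$, define
$$\varphi_0(z)=\frac S\pi\sin\frac{\pi z}S,\qquad\varphi(z)=\varphi_0(z)-\zeta\max(0,1-|z-1|),$$
where $\zeta$ is chosen so that $\int_0^Se^{-z/2}\varphi(z)\,dz=0$. Since $0\le\varphi_0(z)\le\min(z,S-z)$, the number $\zeta$ is bounded by an absolute constant. Moreover,
$$\int_0^S(\varphi_0'^2-\omega^2\varphi_0^2)\,dz=\frac S2\Big(1-\frac{\omega^2S^2}{\pi^2}\Big)\le-K.$$
Replacing $\varphi_0$ by $\varphi$ changes the integrand only on $[0,2]$, and there by a bounded amount. We can thus fix an absolute constant $K$ such that $\int_0^S(\varphi'^2-\omega^2\varphi^2)\,dz\le-1$.

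For $\eta>0$, set
$$v(e^{-z})=\eta\,e^{(z-S)/2}\varphi(z)\qquad(0\le z\le S),$$
and set $v(t)=0$ for $t<e^{-S}$. Then $\int_0^1v\,dt=0$. At $t=e^{-z}$ we have $tv'(t)=-\eta e^{(z-S)/2}(\varphi'+\varphi/2)$. Since $\varphi(0)=\varphi(S)=0$,
$$\int_0^1(t^2v'^2-\tau^2v^2)\,dt=\eta^2e^{-S}\int_0^S(\varphi'^2-\omega^2\varphi^2)\,dz\le-\eta^2e^{-S}.$$
We also have
$$|v|+|tv'|\le C\eta\,(1+S-z)\,e^{-(S-z)/2}.$$
So Lemma 4 applies once $\eta$ is below a constant depending only on $W$ and $V$. As $dt=e^{-S}e^{S-z}|dz|$, the last integral in (6) is at most $C\eta^3e^{-S}$. Hence
$$A(\varepsilon)-E(\varepsilon)\ge(\eta^2/8-C\eta^3)\,e^{-K}e^{-\pi/\omega}.$$
Fixing a small $\eta$ proves the left inequality. The right inequality is proved in Appendix A.3. ∎

The loss vanishes faster than any power of $\varepsilon-\log3$ at the threshold. Far from the threshold it is severe, as a single response pattern shows.

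**Theorem 2.** *Suppose Assumptions 1 and 2 hold and the method is tracking. Then*
$$E(\varepsilon)\le\frac{W}{W-2\varepsilon}\log2 .$$
*If $\varepsilon\ge6$, then also $E(\varepsilon)\ge\log2-2(\log\varepsilon)/\varepsilon$. In particular, $E(\varepsilon)\to\log2$ as $\varepsilon\to\infty$ and $W/\varepsilon\to\infty$.*

*Proof.* If $W-2\varepsilon\le\log2$, the upper bound follows from $E(\varepsilon)\le A(\varepsilon)<W$. Otherwise fix $\alpha<1$ with $\alpha(W-2\varepsilon)>\log2$. Let $x$ consist of $n=\lceil\alpha J\rceil$ correct responses followed by incorrect ones.

For $1\le j\le n$ we have $m_j=U$, so $b_j\ge U-\delta_j$ for $2\le j\le n$. Lemma 2 and $G(u)\le e^u$ give
$$2^{-J}e^{o(J)}=P_{m_J}(x)\le\prod_{j\le n}G(m_J-b_j)\le e^{-n(U-m_J)+o(J)}.$$
Thus $m_J\ge L+2\varepsilon$ for large $J$. Since $\ell_J'\le n$ everywhere,
$$Z_J\ge P_{m_J-2\varepsilon}(x)\ge e^{-2\varepsilon n}P_{m_J}(x).$$
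Lemma 3 yields $E(\varepsilon)\le\log2+2\varepsilon\alpha$. Let $\alpha$ decrease to $\log2/(W-2\varepsilon)$.

For the lower bound, take $a=2(\log\varepsilon)/\varepsilon$ and use $A(u)=|u|/2-\log2+\log(1+e^{-|u|})$. If $|u|\le\varepsilon/2$, then (2) gives
$$A(\varepsilon)-D(u)\ge\varepsilon/4-\log2\ge\log2.$$
If $|u|>\varepsilon/2$, then
$$H_a(u)\ge(1-a)\log2-e^{-a|u|}\ge\log2-2(\log\varepsilon)/\varepsilon .$$
Both $A(\varepsilon)-D$ and $H_a$ are nonnegative, so their sum is always at least $\log2-2(\log\varepsilon)/\varepsilon$. Apply Lemma 5 with $a_j=a$. ∎

**Corollary 1.** *Under the same conditions, as the target error probability tends to zero, a tracking method needs at least*
$$(1-o(1))\,\frac{(W-2\varepsilon)\log\cosh(\varepsilon/2)}{W\log2}$$
*times as many items as the staircase of Proposition 1, whatever estimator it uses. With $W=4\varepsilon$, this factor is unbounded in $\varepsilon$.*

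*Proof.* For a target $p$, the staircase needs at most $(1+o(1))\log(1/p)/A(\varepsilon)$ items. By Theorem 2, a tracking method needs at least $(1-o(1))\log(1/p)(W-2\varepsilon)/(W\log2)$. ∎

Theorems 1 and 2 allow any final estimator. For the usual Bayesian estimators, no tolerance is free of loss.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and the method is tracking. Then $F(\varepsilon)<\log\cosh(\varepsilon/2)$. As $\varepsilon\to0$,*
$$F(\varepsilon)=\log\cosh(\varepsilon/2)-\frac{\varepsilon^6}{1152}+O(\varepsilon^8),$$
*with a constant depending only on $W$ and $V$.*

*Proof.* By Lemma 1, each estimator $T$ in question satisfies $T-m_J\to0$ uniformly.

*Upper bound on $F$.* Apply Lemma 4 to
$$v(t)=-w\min\{\log(1/t),S\},\qquad 0<w\le2\gamma,\quad wS\le W/2.$$
Fix a small $\eta>0$. For large $J$, the estimator errs on all of $\mathcal X_J$ at every ability in $[\mu-\varepsilon-2\eta,\mu-\varepsilon-\eta]$. Integrate over this interval, let $J\to\infty$, and then let $\eta\to0$. This gives
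$$F(\varepsilon)\le\int_0^1[h(tv'/4)+k(v,-\varepsilon)]\,dt\le A(\varepsilon)+(1-e^{-S})\Big(\frac{w^2}8-\chi w\Big)+Cw^3,$$
where we used (3) and $D\ge0$. Taking $S=1$ and $w$ small proves the strict inequality.

For small $\varepsilon$, take $w=4\chi$ and $S=2\log(1/\varepsilon)$. Since $\chi=\varepsilon^3/48+O(\varepsilon^5)$, the right side equals $A(\varepsilon)-\varepsilon^6/1152+O(\varepsilon^8)$.

*Lower bound on $F$.* Let $\varepsilon$ be small, and put $a=\varepsilon^2/\gamma$. The map $w\mapsto w/4-aA'(w)$ vanishes at zero and has slope at least $(1-a)/4$. Hence
$$\chi+w/4-aA'(w)=0$$
has a root with $|w|\le4\chi/(1-a)$. In particular, $\varepsilon+w>0$.

Let $\theta$ be the true ability and $\mu=\theta+\varepsilon$. The event $\{m_J>\mu\}$ is empty unless $\mu\in\Theta$. On this event $\ell_J'(\mu)\ge0$ by (4), and $\ell_J(\mu)\le o(J)$ by Lemma 2. Therefore
$$\mathbf 1\{m_J>\mu\}\le\exp\{(\varepsilon+w)\ell_J'(\mu)-(1-a)\ell_J(\mu)+o(J)\}.$$
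Under $P_\theta$, the factor contributed by item $j$ has conditional expectation $e^{-\Phi(u_j)}$, where $u_j=\mu-b_j$ and
$$\Phi(u)=k(u,-\varepsilon)+wA'(u)+aA(u)-A(au+w).$$
The choice of $w$ makes $\Phi'(0)=0$. Since $|g''|\le1/8$, for $|u|\le V$ and small $\varepsilon$ we have
$$\Phi''(u)\ge-\varepsilon^2/16-C|w|+a\gamma-a^2/4>0.$$
Thus
$$\Phi(u)\ge\Phi(0)=A(\varepsilon)-A(w)\ge A(\varepsilon)-\frac{2\chi^2}{(1-a)^2}.$$
The right side is therefore a lower bound on the exponent of $\sup_\theta P_\theta(m_J>\theta+\varepsilon)$. The lower tail is symmetric.

To pass from $m_J$ to $T$, apply this bound at a tolerance $\varepsilon'<\varepsilon$ and let $\varepsilon'\uparrow\varepsilon$. Finally, $2\chi^2/(1-a)^2=\varepsilon^6/1152+O(\varepsilon^8)$. ∎

## 5 Concluding Remarks

These results show how far the consistency of the usual Bayesian adaptive tests can be strengthened in the bounded Rasch setting. Up to a tolerance of $\log3$ logits, the selected items support the benchmark exponent. The whole loss then comes from the estimator, and the midpoint estimator of Lemma 3 removes it. Beyond $\log3$, the loss comes from item selection, and no estimator can remove it.

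The results are asymptotic. The losses are numerically small for small tolerances and just above the threshold, so the comparison does not favor the staircase in short tests. Above the threshold we determine the loss only up to constant factors, and we do not prove that the exponent is a limit there. We also do not treat the one-step method under the zero-one tolerance loss, which Lemma 1 does not cover.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

The function $\ell_j(\theta)+\gamma j(\theta-m_j)^2/2$ is concave on $\Theta$ and is maximized at $m_j$. Consider the density proportional to $e^{\ell_j}$ on $\Theta$. On each side of $m_j$, it is a normal density of variance $1/(\gamma j)$ times a function that does not increase with $|\theta-m_j|$. Its second moment about $m_j$ is therefore at most $1/(\gamma j)$.

Let $\Lambda=\max f_0/\min f_0$. The posterior second moment about $m_j$ is at most $\Lambda/(\gamma j)$, which proves the claim for the mean and median. The mode $\theta$ satisfies $\gamma j(\theta-m_j)^2/2\le\log\Lambda$. It follows that all the maximum information variants are tracking.

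For the other methods, let $\theta^*$ be the posterior median and $\sigma=O(j^{-1/2})$ the posterior standard deviation. Let $z=(\theta-\theta^*)/\sigma$ have density $f$ and mean $\bar z$, so that $|\bar z|\le1$.

A log-concave density with unit variance is bounded by one, and its third absolute central moment is bounded by an absolute constant (Lovász & Vempala, 2007). Hence $\mathbb E|z|\ge1/4$. By Chebyshev's inequality, each of the intervals $\pm[\frac14,4]$ has mass at least $1/8$, so each contains a point where $f\ge1/32$. Log-concavity then gives $f\ge1/32$ on $[-\frac14,\frac14]$. Consequently $f$ is Lipschitz on $[-\frac18,\frac18]$ with an absolute constant.

Suppose item $b$ receives response $x$, and put $y_x=x-G(\theta^*-b)$. Taylor's formula gives the updated density of $z$ as
$$f(z)\big[1+\sigma y_x(z-\bar z)+O(\sigma^2(1+z^2))\big].$$
Averaging over the predictive distribution of $x$ gives $\mathbb E\,y_x^2=g(\theta^*-b)+O(\sigma)$. All remainders are uniform in $b\in\mathcal B$ and in the history.

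*Squared loss.* The mean of $z$ moves by $\sigma y_x+O(\sigma^2)$. The expected reduction in posterior risk is therefore $\sigma^4[g(\theta^*-b)+O(\sigma)]$.

*Absolute loss.* The mass of $\{z>0\}$ becomes $\frac12+d_x$, where $d_x=\frac12\sigma y_x\mathbb E|z|+O(\sigma^2)$. The updated density equals $f(0)+O(\sigma)$ for $z=O(\sigma)$. Thus the median moves by $d_x/f(0)+O(\sigma^2)$. Moving the estimate from the old median to the new one saves $\sigma[d_x^2/f(0)+O(\sigma^3)]$. Keeping the old median would leave the expected risk unchanged, so the expected reduction is
$$\frac{\sigma^3(\mathbb E|z|)^2}{4f(0)}\,[g(\theta^*-b)+O(\sigma)].$$

*Posterior-weighted information.* The criterion equals $g(\theta^*-b)+O(\sigma)$.

In each case, the criterion is $g(\theta^*-b)+O(\sigma)$ times a positive factor that does not depend on $b$. Since $\theta^*\in\mathcal B$, every maximizer satisfies $g(\theta^*-b)\ge\frac14-O(\sigma)$. Hence $b-\theta^*\to0$ uniformly. ∎

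### A.2 Proof of Lemma 4

Put $\beta_j=\mu-v(j/J)\in\Theta$. Define a law $Q$ on response patterns by giving item $j$ the conditional success probability
$$q_j=G(\beta_j-b_j)+\sum_{i<j}[G(\beta_j-b_i)-G(\beta_{j-1}-b_i)].$$
Since $g\le1/4$, the sum has absolute value at most
$$y_j=\frac J4\int_{(j-1)/J}^{j/J}t|v'(t)|\,dt\le\frac\gamma2 .$$
Thus $q_j\in[\gamma/2,1-\gamma/2]$, and $|q_j-\frac12|\le y_j+|\beta_j-b_j|/4$.

By construction, $N_j=\ell_j'(\beta_j)$ has increments $x_j-q_j$, so it is a $Q$-martingale. The process
$$N_j^*=\log\big(2^jQ(x_1,\dots,x_j)\big)-\sum_{i\le j}h(q_i-\tfrac12)$$
is also a $Q$-martingale with bounded increments. Let $\mathcal X_J$ be the event on which $\max_j|N_j|$ and $|N_J^*|$ are at most $C\sqrt J$. By Doob's inequality, $Q(\mathcal X_J)\ge\frac12$ for a suitable $C$.

On $\mathcal X_J$, inequality (4) gives $|m_j-\beta_j|\le C\sqrt J/(\gamma j)$. Hence $m_J\to\mu$. Since the method is tracking and $v$ is Lipschitz, we also get
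$$\sum_j|b_j-\beta_j|=o(J).\tag{8}$$
The function $h$ is even, convex, and Lipschitz on the range of $q_j-\frac12$. By (8) and Jensen's inequality, every $x\in\mathcal X_J$ satisfies
$$\log(2^JQ(x))\le\sum_jh(y_j)+o(J)\le J\int_0^1h(tv'/4)\,dt+o(J).$$
Together with $Q(\mathcal X_J)\ge\frac12$, this gives the bound on $|\mathcal X_J|$.

Finally, we have the identity
$$\ell_J(\mu+d)=\ell_J(\mu)+dN_J-\sum_jk(\mu-b_j,d).$$
The first term is $o(J)$ by Lemma 2, because $m_J\to\mu$ and $\ell_J$ is $J$-Lipschitz. The second term is $O(\sqrt J)$. By (8), the sum equals $J\int_0^1k(v(t),d)\,dt+o(J)$. Substitute into (1). ∎

### A.3 Proof of the right inequality in Theorem 1

We apply Lemma 5 with increasing weights $a_j$, which allows us to use the terms $R_j$.

*A pointwise bound.* The function
$$u^{-4}\Big[H_a(u)-D(u)-\big(a(1-a)-\tau^2\big)\frac{u^2}8\Big]$$
extends continuously to $u=0$, jointly in $(a,\tau,u)$. At $a=\tau=\frac12$ it is strictly positive on $[-V,V]$ by (7), with value $1/512$ at zero. By compactness, there are $c_0>0$ and $\rho\in(0,\frac14)$, depending only on $V$, such that
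$$H_a(u)-D(u)\ge c_0u^4-\big[\omega^2+(a-\tfrac12)^2\big]\frac{u^2}8\tag{9}$$
whenever $|a-\frac12|\le\rho$, $\omega\le\rho$, and $|u|\le V$. Decrease $\rho$ so that $3\rho^2/8\le c_0$.

If $\omega>\rho$, the desired inequality follows from $E(\varepsilon)\ge0$ by enlarging $C$. So assume $\omega\le\rho$.

*The weights.* Put
$$t_0=\exp\Big\{-\frac2\omega\arctan\frac\rho\omega\Big\}\le e^{2/\rho}e^{-\pi/\omega}.$$
Let $a(t)=\frac12-\rho$ for $t\le t_0$, and let
$$a(t)=\tfrac12+\omega\tan\big(\omega\log t+\arctan(\rho/\omega)\big)\qquad(t_0\le t\le1).$$
This function is continuous and rises to $\frac12+\rho$. On $(t_0,1)$ it solves $ta'=\omega^2+(a-\frac12)^2$.

Set $a_j=a(j/J)$, $\kappa_j=j(a_{j+1}-a_j)$ for $j<J$, and $\kappa_J=0$. Then $0\le\kappa_j\le2\rho^2$ for all $j$, and
$$\kappa_j=\omega^2+(a_j-\tfrac12)^2+o(1)\qquad(t_0J\le j<J).\tag{10}$$

*The terms $R_j$.* Let $v_j=\mu-m_j$ and $\bar u_j=j^{-1}\sum_{i\le j}u_i^2$. For $\theta$ between $\mu$ and $m_j$,
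$$g(\theta-b_i)\ge\frac14-\frac{(\theta-b_i)^2}{16}\ge\frac14-\frac{v_j^2+u_i^2}8 .$$
Expand $\ell_j$ about $m_j$ and use $\ell_j'(m_j)(\mu-m_j)\le0$. By tracking and Lemma 2, $v_j=u_j+o(1)$ as $j\to\infty$. Hence
$$\frac{R_j}j\ge\frac{u_j^2}8-\frac{u_j^4+u_j^2\bar u_j}{16}-o(1).$$

Hardy's inequality states that $\sum_{j\le J}(j^{-1}\sum_{i\le j}p_i)^2\le4\sum_{j\le J}p_j^2$ for nonnegative $p_j$ (Hardy et al., 1952). Taking $p_j=u_j^2$ and applying the Cauchy–Schwarz inequality gives $\sum_ju_j^2\bar u_j\le2\sum_ju_j^4$. Therefore
$$\sum_{j<J}(a_{j+1}-a_j)R_j\ge\frac18\sum_j\kappa_ju_j^2-\frac{3\rho^2}8\sum_ju_j^4-o(J).$$

*Conclusion.* Add this inequality to the sum of (9) over $j$. The quartic terms have a nonnegative total coefficient, so the left side of (5) is at least
$$\frac18\sum_j\big[\kappa_j-\omega^2-(a_j-\tfrac12)^2\big]u_j^2-o(J).$$
By (10), the indices $j\ge t_0J$ contribute $o(J)$. The remaining indices contribute at least $-Ct_0J$. Lemma 5 now gives
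$$A(\varepsilon)-E(\varepsilon)\le Ct_0\le Ce^{2/\rho}e^{-\pi/\omega}.\qquad∎$$
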